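# Debiased Machine Learning U-Statistics below the Fourth-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escanciano and Terschuur prove asymptotic normality of debiased U-estimators under a small-bias condition. For moments that are nonlinear in a regression, it generally requires the first step to converge faster than $n^{-1/4}$. We obtain the same limit law from a first step with any polynomial sup-norm rate faster than $n^{-1/(4+4a)}$, where $a\in(0,1/2]$ measures the smoothness of averages of the moment. The moment itself may have kinks and may be of any order. Our estimator also uses undersmoothed auxiliary fits, which we construct for Hölder regressions of smoothness $s>d/(2+4a)$ in $d$ covariates. For Inequality of Opportunity and the Area Under the ROC Curve, $a$ is the $L_2$ smoothness of the density of the predictions. If that density has bounded variation, the requirement falls from $s>d/2$ to $s>d/4$. The threshold $d/(2+4a)$ is sharp for every $a\in[0,1/2]$: below it, no estimator is uniformly root-$n$ consistent.

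## 1. Introduction

Many economic parameters compare predictions across individuals. Let $\gamma_0(x)=\mathbb E[Y\mid X=x]$. Inequality of Opportunity (IOp) is commonly measured by the Gini coefficient of $\gamma_0(X)$. The predictability of a binary outcome is measured by the Area Under the ROC Curve (AUC) of $\gamma_0(X)$. Both are simple functions of $\mathbb E[Y]$ and
$$A_0=\mathbb E|\gamma_0(X_1)-\gamma_0(X_2)|.$$

Escanciano and Terschuur (2022), henceforth ET, extend Debiased Machine Learning (DML; Chernozhukov et al., 2018) to such pairwise targets. Their main result, Theorem 2, gives $\sqrt n(\hat\theta-\theta_0)\to_d\mathcal N(0,V)$ when the bias left by orthogonalization is $o_p(n^{-1/2})$.

This condition is demanding. For the variance of $\gamma_0(X)$, their Assumption 6(ii) says that the variance over $X$ of $\hat\gamma(X)-\gamma_0(X)$ is $o_p(n^{-1/2})$. No learner achieves this uniformly over a Hölder ball of smoothness $s\le d/2$ (Stone, 1982). For $A_0$ with continuously distributed predictions, ET require the rate $n^{-1/4}$ in sup norm or $n^{-3/8}$ in $L_2$, so again $s>d/2$ at best.

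Our main contribution is an estimator with ET's limit law beyond this barrier. Theorem 1 covers U-statistics of any order whose moment is Lipschitz in the regression. It asks for higher smoothness only after the moment has been averaged: $2+a$ derivatives when one observation is held fixed, and $2+2a$ when none is. We smooth the moment at a vanishing scale, expand it around the first step, and estimate each power of the first-step error. The derivatives of the smoothed moment diverge, so each power is estimated by combining several resolutions in a way that limits its variance.

Our second contribution is a matching lower bound for IOp and the AUC (Theorem 2). Let $f$ be the density of $\gamma_0(X)$. ET need the sup-norm rate $n^{-1/4}$ in every row of the following table.

| Condition on $f$ | Sup-norm rate to exceed | Root-$n$ normality | Root-$n$ rate impossible |
|---|---|---|---|
| bounded | $n^{-1/4}$ | $s>d/2$ (ET) | $s<d/2$ |
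| bounded, $L_2$ smoothness $a\in(0,1/2]$ | $n^{-1/(4+4a)}$ | $s>d/(2+4a)$ | $s<d/(2+4a)$ |
| bounded variation | $n^{-1/6}$ | $s>d/4$ | $s<d/4$ |

By the first row, higher-order debiasing cannot lower the threshold $d/2$ under a bounded density alone.

For smooth functionals, bias correction beyond first order is well developed. The threshold $d/4$ goes back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Robins et al. (2008) introduce higher-order influence functions, and Newey and Robins (2018) and McClean et al. (2024) use independent undersmoothed fits. Nemirovski (2000), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) relate the smoothness of a functional to the complexity of its argument. Escanciano and Terschuur (2026) study the variance cost of second-order orthogonality.

The closest higher-order work is Chernozhukov and Shi (2026), who debias smooth nonlinear functionals of a regression to any order. Such corrections use derivatives that the kernel of $A_0$ does not have. The theories of Williamson et al. (2023) for the AUC and of Feng et al. (2026) for its multiclass analogue are first order. To our knowledge, root-$n$ inference on $A_0$ for $s\le d/2$ and the threshold $d/(2+4a)$ are new.

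Several of our tools are borrowed. Evaluating a Taylor expansion at independent fits follows Koltchinskii and Li (2023). Our second-order term is the double cross-fit product of Newey and Robins (2018), and a version of it appears in Chernozhukov and Shi (2026). The truncation across resolutions is that of Smolyak (1963); Kerkyacharian and Picard (1996) and Robins et al. (2008) use related truncations. Placing smoothness conditions on the projection of a U-statistic follows Sherman (1993). The lower bound combines moment matching (Lepski et al., 1999), functions that are flat on a Cantor set (Whitney, 1935), and Fourier bounds for occupation densities (Berman, 1969).

Section 2 constructs the estimator, Section 3 gives the asymptotic theory, and Section 4 contains the applications and the lower bound. All proofs are in the appendices.

## 2. Methodology

Let $W_i=(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d., and let $P_X$ be the law of $X_i$. Fix an order $r\ge1$. Bold letters denote $r$-tuples, $\gamma(\mathbf x)=(\gamma(x_1),\dots,\gamma(x_r))$, and $U_n$ is the average over increasing $r$-tuples of observations. We write $|\mathbf u|$ for the maximum norm, $|\mathbf k|=\sum_jk_j$ for a multi-index, and $\|\cdot\|$ for the $L_2$ norm under the law of the data. Positive constants $c,C$ may change between expressions.

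The parameter $\theta_0\in\mathbb R^p$ satisfies the $p$ equations
$$\mathbb E\big[g^\circ(\mathbf W,\theta_0)+g(\mathbf X,\gamma_0(\mathbf X),\theta_0)\big]=0. \tag{2.1}$$
The functions $g^\circ(\mathbf w,\theta)$ and $g(\mathbf x,\mathbf z,\theta)$ are known and symmetric in the $r$ observations. Let $\delta_j(\mathbf x)$ be the derivative of $g$ in $z_j$ at the truth, in the sense of Assumption 2(i) below. The orthogonal moment at the truth is
$$\psi_0(\mathbf w)=g^\circ(\mathbf w,\theta_0)+g(\mathbf x,\gamma_0(\mathbf x),\theta_0)+\sum_{j=1}^r\delta_j(\mathbf x)(y_j-\gamma_0(x_j)).$$
For $r=2$ this is the moment given by ET's Lemma 2(i). Let $B$ be the Jacobian in $\theta$ of the left side of (2.1), and put
$$\Sigma=r^2\,\mathrm{Var}\big(\mathbb E[\psi_0(\mathbf W)\mid W_1]\big),\qquad V=B^{-1}\Sigma B'^{-1}.$$

### 2.1 Construction of debiased moments

We use a first step $\hat\gamma$ and a family of auxiliary learners $\tilde\gamma_\beta$, where $\tilde\gamma_\beta$ is tuned to have bias of order $\beta$. The tuning parameters $h,\epsilon,J,m$ are specified in (3.1).

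We begin by estimating the powers of the error $b=\gamma_0-\hat\gamma$. Take independent copies $\tilde\gamma^1,\dots,\tilde\gamma^m$ of the auxiliary family, and form the increments
$$D_0^i=\tilde\gamma^i_{\epsilon}-\hat\gamma,\qquad D_t^i=\tilde\gamma^i_{\epsilon2^{-t}}-\tilde\gamma^i_{\epsilon2^{1-t}},\quad 1\le t\le J.$$
With $e=y-\hat\gamma(x)$, define $Q_0=1$, $Q_1=e$ and
$$
\begin{aligned}
Q_2(w)&=e^2-\big(y-\tilde\gamma^1_{h^{1+a}}(x)\big)\big(y-\tilde\gamma^2_{h^{1+a}}(x)\big),\\
Q_k(w)&=e\sum_{t_1+\dots+t_{k-1}\le J}\ \prod_{i=1}^{k-1}D^i_{t_i}(x),\qquad 3\le k\le m.
\end{aligned}\tag{2.2}
$$
Given $X=x$, the mean of $Q_k$ is close to $b(x)^k$. The restriction on $\sum_it_i$ prevents many noisy factors from entering the same product.

Next we smooth the moment. Let $K$ be a $C^\infty$ function supported in $[-1,1]$, with $\int K=1$ and $\int vK(v)dv=\int v^2K(v)dv=0$. Set
$$g_h(\mathbf x,\mathbf z,\theta)=\int g(\mathbf x,\mathbf z+h\mathbf v,\theta)\prod_jK(v_j)\,d\mathbf v.$$
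Let $Q^1_k,\dots,Q^r_k$ be versions of (2.2) that share $\hat\gamma$ but use independent auxiliary fits. The debiased moment is
$$\hat\psi(\mathbf w,\theta)=g^\circ(\mathbf w,\theta)+\sum_{\mathbf k\in\{0,\dots,m\}^r}\frac{\partial^{\mathbf k}g_h(\mathbf x,\hat\gamma(\mathbf x),\theta)}{\mathbf k!}\prod_{j=1}^rQ^j_{k_j}(w_j), \tag{2.3}$$
where $\partial^{\mathbf k}$ acts on $\mathbf z$. Let $\check\psi$ be the same expression restricted to $|\mathbf k|\le1$.

### 2.2 Cross-fitted U-estimators

Partition the increasing $r$-tuples of indices into a fixed number of blocks $I_1,\dots,I_L$, so that at least $cn$ observations are absent from each block. ET's Algorithm 1 does this for $r=2$. In general, one can split the sample into $r+1$ nearly equal groups and classify each tuple by the first group it misses.

For block $l$, divide the absent observations into $rm+1$ nearly equal parts. Train $\hat\gamma$ on one part and one copy of the auxiliary family on each of the others. This gives $\hat\psi_l$ and $\check\psi_l$. The estimator $\hat\theta$ solves
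$$\hat\Psi(\theta):=\binom nr^{-1}\sum_{l=1}^L\sum_{\mathbf i\in I_l}\hat\psi_l(\mathbf W_{\mathbf i},\theta)=0.$$
The variance estimator is $\hat V=\hat B^{-1}\hat\Sigma\hat B'^{-1}$, with $\hat B=\partial_\theta\hat\Psi(\hat\theta)$ and
$$\hat\Sigma=\frac{r^2}n\sum_{i=1}^n\hat\chi_i\hat\chi_i',\qquad \hat\chi_i=\binom{n-1}{r-1}^{-1}\sum_l\sum_{\mathbf i\in I_l,\ \mathbf i\ni i}\check\psi_l(\mathbf W_{\mathbf i},\hat\theta).$$

## 3. Asymptotic Theory

Let $\Theta$ be a closed cube centered at $\theta_0$.

**Assumption 1.**

(i) $B$ is invertible and $\mathrm{Var}(Y\mid X)\le C$.

(ii) $g^\circ$ is continuously differentiable on $\Theta$, and $g^\circ(\mathbf W,\theta_0)$ and $\sup_\Theta|\partial_\theta g^\circ(\mathbf W,\theta)|$ are square integrable.

(iii) For $\theta\in\Theta$ and $|\mathbf z-\gamma_0(\mathbf x)|\le c$, the function $g$ and its $\theta$-derivatives up to order $p+1$ are continuous in $\theta$, uniformly bounded, and uniformly Lipschitz in $\mathbf z$.

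The next assumption concerns $G(\mathbf x,\mathbf u)=g(\mathbf x,\gamma_0(\mathbf x)+\mathbf u,\theta_0)$.

**Assumption 2.** For some $a\in(0,1/2]$, the following hold for all small $t>0$ and $\mathbf u$.

(i) There are bounded functions $\delta_j$ such that
$$R_t(\mathbf x):=\sup_{|\mathbf u|\le t}\Big|G(\mathbf x,\mathbf u)-G(\mathbf x,0)-\sum_j\delta_j(\mathbf x)u_j\Big|$$
satisfies $\mathbb E[R_t(\mathbf X)\mid X_j]\le Ct^2$ for each $j$.

(ii) For some $\Pi_1(x,\mathbf u)$ that is a polynomial of degree at most two in $\mathbf u$,
$$\mathbb E\big|\mathbb E[G(\mathbf X,\mathbf u)\mid X_1]-\Pi_1(X_1,\mathbf u)\big|\le C|\mathbf u|^{2+a}.$$

(iii) For some polynomial $\Pi_0$ of degree at most two, $|\mathbb EG(\mathbf X,\mathbf u)-\Pi_0(\mathbf u)|\le C|\mathbf u|^{2+2a}$.

If $g$ has three bounded derivatives in $\mathbf z$, Assumption 2 holds with $a=1/2$, however $g$ depends on $\mathbf x$. Section 4 verifies it for $g=|z_1-z_2|$.

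For a random function $D$ of $x$, define the seminorms
$$\mathsf s(D)^2=\sup_x\mathbb E[D(x)^2],\qquad \mathsf v(D)^2=\sup_{\|v\|\le1}\mathrm{Var}\Big(\int vD\,dP_X\Big).$$

**Assumption 3.** For some $\rho>1/(4+4a)$ and $0<\kappa<1+2a$, learners trained on a fixed fraction of the sample satisfy:

(i) $P(\|\hat\gamma-\gamma_0\|_\infty>n^{-\rho})\to0$.

(ii) For all $\beta\in(0,1]$ with $n\beta^{2\kappa}\ge(\log n)^2$,
$$\|\mathbb E\tilde\gamma_\beta-\gamma_0\|_\infty\le C\beta,\qquad \mathsf s(\tilde\gamma_\beta-\mathbb E\tilde\gamma_\beta)^2\le\frac{C}{n\beta^{2\kappa}},\qquad \mathsf v(\tilde\gamma_\beta)^2\le\frac Cn.$$

Part (ii) describes a smoother that attains bias $\beta$ with about $\beta^{-2\kappa}$ parameters. Balancing its bias and variance bounds gives the rate $n^{-1/(2+2\kappa)}$, which beats $n^{-1/4}$ only when $\kappa<1$. We allow $\kappa<1+2a$. Some information beyond a convergence rate is needed to improve on first-order debiasing (Balakrishnan et al., 2023), and part (ii) supplies it.

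**Tuning.** Fix $\iota>0$ with $\iota\le a(1+2a-\kappa)/2$ and $(1+\iota)/(4+4a-\iota)<\rho$. Set
$$h=n^{-1/(4+4a-\iota)},\qquad \epsilon=h^{1+\iota},\qquad J=\lceil a\log_2(1/h)\rceil,\qquad m=\lceil3/\iota\rceil. \tag{3.1}$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) $\sqrt n\,(\hat\Psi(\theta_0)-U_n\psi_0)\to_p0$. The convergence is uniform over distributions that share the constants in the assumptions and satisfy Assumption 3(i) uniformly.*

*(ii) With probability approaching one, $\hat\Psi$ has a root within $n^{-1/4}$ of $\theta_0$. Every consistent sequence of roots satisfies*
$$\sqrt n(\hat\theta-\theta_0)\to_d\mathcal N(0,V),\qquad \hat V\to_pV.$$

The additional corrections therefore leave the asymptotic variance unchanged, and Wald intervals are asymptotically valid when $V$ is nonsingular.

**Remark 3.1 (Relation to ET's theorem).** For $r=2$, one may add to (2.1) any mean-zero moment with its own first steps that satisfies ET's Assumptions 4–7. Only the total Jacobian needs to be invertible. Their Lemmas 3 and 4 give the Jacobian limit and oracle expansion for that summand, and Appendix A gives them for ours. Adding them proves asymptotic normality for the sum. In this form the result contains their Theorem 2 as the case $g=g^\circ=0$.

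**Remark 3.2 (Scope).** The weaker rate applies to moments of the form (2.1), whose adjustment term is known up to $\gamma_0$. We do not weaken the product-rate condition for a separately learned adjustment term. The tuning uses $a$, $\kappa$ and $\rho$, and $m$ grows as they approach their limits. The result is asymptotic, and we make no claim about small samples.

## 4. Applications

### 4.1 Hölder first steps

Fix constants $C_0\ge1$ and $C_q\ge1$, $q=2,3,\dots$. Let $\mathcal H(s)$ be the set of distributions such that:

- $X$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$;
- $\gamma_0$ has Hölder norm of order $s$ at most $C_0$;
- $\mathbb E[|Y|^q\mid X]\le C_q$ for all $q\ge2$.

The covariate density is unknown and need not be smooth.

**Proposition 1.** *Piecewise polynomial least squares satisfies the bounds in Assumption 3(i)–(ii), uniformly over $\mathcal H(s)$, with $\kappa=d/(2s)$ and any $\rho<s/(2s+d)$. Hence Assumption 3 can be met whenever $s>d/(2+4a)$.*

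### 4.2 Inequality of Opportunity and the AUC

For $a\in[0,1]$, let $\mathcal P(s,a)$ be the subset of $\mathcal H(s)$ on which $\gamma_0(X)$ has a density $f\le C_0$ with
$$\Big(\int(f(z+u)-f(z))^2dz\Big)^{1/2}\le C_0|u|^a\quad\text{for all }u. \tag{4.1}$$
Up to the value of the constant, every bounded density satisfies (4.1) with $a=0$. Every density of bounded variation, such as a bounded unimodal one, satisfies it with $a=1/2$. Conversely, on a bounded support, (4.1) with $a=1$ implies bounded variation.

The two parameters are
$$\theta_{IOp}=\frac{A_0}{2\mathbb E[Y]},\qquad \theta_{AUC}=\frac12+\frac{A_0}{4\mathrm{Var}(Y)}.$$
The first requires $\mathbb E[Y]>0$. The second is ET's Proposition 6 and requires a nondegenerate $Y\in\{0,1\}$. The parameters $A_0$, $\theta_{IOp}$ and $\theta_{AUC}$ solve (2.1) with $g=|z_1-z_2|$ and, respectively,
$$g^\circ=-\theta,\qquad g^\circ=-\theta(y_1+y_2),\qquad g^\circ=-(2\theta-1)(y_1-y_2)^2.$$
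Write $\hat A$ for the estimator of $A_0$. The other two estimators are $\hat A/(2\bar Y)$ and $1/2+\hat A/(4S_Y^2)$, where $S_Y^2$ is the unbiased sample variance.

**Proposition 2.** *Let $a\in(0,1]$ and $s>d/\min\{2+4a,4\}$. Use the learners of Proposition 1, with $\min\{a,1/2\}$ in place of $a$ in (2.2) and (3.1). Then, uniformly over $\mathcal P(s,a)$,*
$$\hat A=\binom n2^{-1}\sum_{i<j}\mathrm{sgn}\big(\gamma_0(X_i)-\gamma_0(X_j)\big)(Y_i-Y_j)+o_p(n^{-1/2}).$$
*Theorem 1(ii) applies to the IOp and AUC estimators, which therefore have the asymptotic variances found by ET.*

### 4.3 Sharpness of the threshold

Let $\mathcal P'(s,a)$ be the subset of $\mathcal P(s,a)$ with $X$ uniform, $Y\in\{0,1\}$ and $1/4\le\gamma_0\le3/4$.

**Theorem 2.** *Let $a\in[0,1]$ and $0<s<d/\min\{2+4a,4\}$, and let $C_0$ be large enough, depending on $(s,d,a)$. There is $c>0$ such that, for $\vartheta$ equal to any of $A_0$, $\theta_{IOp}$ and $\theta_{AUC}$,*
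$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{P\in\mathcal P'(s,a)}P\big(|\hat\vartheta-\vartheta(P)|\ge n^{-1/2+c}\big)\ge\frac14,$$
*where the infimum runs over all estimators.*

Thus the smoothness threshold obtained from Theorem 1 cannot be lowered for any $a\in(0,1/2]$. We leave open the case where $s$ equals the threshold.

The proof hides an oscillation of amplitude about $\epsilon^a$ and wavelength about $\epsilon$ in the density $f$. Since $A_0$ is quadratic in $f$, this moves $A_0$ by about $\epsilon^{2+2a}$. The oscillation is undetectable when $\epsilon$ is slightly below $n^{-s/(2s+d)}$.

## Appendices

### A. Proofs of General Results

Fix a block and condition on its first step. By Assumption 3(i) and (3.1), we may assume $\|b\|_\infty\le\epsilon$. Expectations below are over the auxiliary fits and the observations in the block. We treat one coordinate of the moment at a time.

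We first record four consequences of (3.1):
$$h^2\le nh^6\le h^\iota,\qquad n^{-1}h^{-2\kappa(1+a)}\le nh^6,\qquad n^{-1}\epsilon^{-2\kappa}\le\epsilon^2,\qquad h^{-2a\kappa}\le nh^4. \tag{A.1}$$
Comparing exponents of $h$, these follow respectively from
$$\iota\le4a\le2,\qquad (1+a)(2-\kappa)\ge1-2a+\iota,\qquad 2\lambda\ge\iota(3+2\kappa),\qquad 2a(2-\kappa)\ge\iota,$$
where $\lambda=1+2a-\kappa$. All four hold because $\kappa<2$, $2-\kappa=1-2a+\lambda$, and $\iota\le a\lambda/2\le\min\{a,\lambda/4\}$.

By (A.1), every level $\beta$ used in (2.2) has $(n\beta^{2\kappa})^{-1}\le Ch^\iota$. So Assumption 3(ii) applies to it for large $n$.

Let $q_k(x)$ be the mean of $Q_k(W)$ given $X=x$ and the auxiliary fits. Put $\eta_k=\mathbb Eq_k-b^k$.

**Lemma A.1.** *We have $\eta_0=\eta_1=0$, $\|\eta_2\|_\infty\le Ch^{2+2a}$, and $\|\eta_k\|_\infty\le Ch^{k+a}$ for $k\ge3$. For all $k\le m$,*
$$\|\mathbb Eq_k\|_\infty\le Ch^k,\qquad \mathbb E[Q_k(W)^2\mid X]\le Cnh^{2k+2},\qquad \mathsf v(q_k)\le Ch^{k+1}.$$

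**Proof.** The bound on $\mathbb Eq_k$ follows from the bound on $\eta_k$. The cases $k=0,1$ hold because $q_0=1$, $q_1=b$ and $nh^4\ge1$. For independent random functions $D_i$,
$$\mathsf s\Big(\prod_iD_i\Big)\le\prod_i\mathsf s(D_i),\qquad \mathsf v\Big(\prod_iD_i\Big)\le\sum_i\mathsf v(D_i)\prod_{i'\ne i}\mathsf s(D_{i'}), \tag{A.2}$$
where the second bound follows from the Efron–Stein inequality.

For $k=2$, put $\xi_i=\tilde\gamma^i_{h^{1+a}}-\gamma_0$ and $d_i=\xi_i+b$. Then
$$q_2=b^2-\xi_1\xi_2,\qquad Q_2=e(d_1+d_2)-d_1d_2.$$
Thus $\eta_2=-\mathbb E\xi_1\,\mathbb E\xi_2=O(h^{2+2a})$. By (A.1), $\mathsf s(\xi_i)^2$ and $\mathsf s(d_i)^2$ are at most $Cnh^6\le C$. Also $\mathsf v(\xi_i)^2\le C/n$. The remaining bounds follow from (A.2).

For $k\ge3$, put $\bar D^i_t=\mathbb ED^i_t$ for $t\le J$ and $\bar D^i_{J+1}=\gamma_0-\mathbb E\tilde\gamma^i_{\epsilon2^{-J}}$. Then $b=\sum_{t=0}^{J+1}\bar D^i_t$ and $|\bar D^i_t|\le C\epsilon2^{-t}$. Expanding $b^{k-1}$ gives
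$$|\eta_k|=\Big|b\sum_{t_1+\dots+t_{k-1}>J}\prod_i\bar D^i_{t_i}\Big|\le C(J+2)^k\epsilon^k2^{-J}\le Ch^{k+a},$$
because $\epsilon/h=h^\iota$ absorbs powers of $J$.

By (A.1), $\mathsf s(D^i_t)\le C\epsilon2^{\kappa t}$. Moreover $\mathsf v(D^i_t)^2\le C/n$ and $|b|\le\epsilon\le\epsilon2^{\kappa t}$. Apply (A.2) to each product in (2.2). Both $\mathbb E[Q_k^2\mid X]$ and $n\,\mathsf v(q_k)^2$ are then at most
$$C(J+1)^{2k}\epsilon^{2k-2}2^{2\kappa J}\le Ch^{2k-2-2a\kappa}\le Cnh^{2k+2}.\qquad\blacksquare$$

**Lemma A.2.** *For a bounded nonrandom function $F(\mathbf x)$ and a multi-index $\mathbf k$, let*
$$T=\binom nr^{-1}\sum_{\mathbf i\in I_l}F(\mathbf X_{\mathbf i})\prod_jh^{-k_j}Q^j_{k_j}(W_{i_j}).$$
*For $S\subseteq\{1,\dots,r\}$, let $F_S=\mathbb E[\,|F(\mathbf X)|\mid X_j,\ j\in S]$. Then*
$$|\mathbb ET|\le C\,\mathbb E|F(\mathbf X)|,\qquad \mathrm{Var}(T)\le C\sum_{S\ne\emptyset}h^{2|S|}\|F_S\|^2.$$

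**Proof.** Write $Q^j=h^{-k_j}Q^j_{k_j}$ and $q^j=h^{-k_j}q^j_{k_j}$, and let $\xi^j=q^j-\mathbb Eq^j$. These are independent across $j$. Lemma A.1 gives
$$|\mathbb Eq^j|\le C,\qquad \mathsf v(\xi^j)\le Ch,\qquad \mathbb E[(Q^j)^2\mid X]\le Cnh^2.$$
The bound on $\mathbb ET$ follows. Applying the bound on $\mathsf v(\xi^j)$ one coordinate at a time gives, for nonrandom $v$,
$$\mathbb E\Big(\int v\prod_{j\in S}\xi^j\,dP_X^{S}\Big)^2\le Ch^{2|S|}\|v\|^2. \tag{A.3}$$

Given the auxiliary fits, the mean of $T$ is $|I_l|\binom nr^{-1}\int F\prod_jq^j\,dP_X^r$. Expand $q^j=\mathbb Eq^j+\xi^j$ and use (A.3). The variance of this conditional mean satisfies the stated bound.

For the conditional variance, use the Hoeffding decomposition of the kernel $F\prod_jQ^j$. Copies of its component indexed by $S\neq\emptyset$ are orthogonal unless they involve the same set of observations. Each set occurs $O(n^{r-|S|})$ times. That component therefore contributes at most
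$$Cn^{-|S|}\Big\|\prod_{j\in S}Q^j\int F\prod_{j\notin S}q^j\,dP_X^{S^c}\Big\|^2.$$
Take expectations over the fits, using independence across $j$ and (A.3) for the coordinates outside $S$. The result is at most
$$Cn^{-|S|}(nh^2)^{|S|}\sum_{S'\supseteq S}h^{2|S'\setminus S|}\|F_{S'}\|^2.$$
Summing over $S$ proves the lemma. $\blacksquare$

**Proof of Theorem 1.** We suppress $\theta_0$ in Steps 1–3.

*Step 1: derivative bounds.* Let $|\mathbf z-\gamma_0(\mathbf x)|\le h$. Differentiating the smoothing kernel gives $|\partial^{\mathbf k}g_h|\le Ch^{-|\mathbf k|}$. Smoothing preserves affine functions, so subtracting the affine function in Assumption 2(i) also gives
$$h|\partial_jg_h-\delta_j|\le CR_{2h},\qquad h^{|\mathbf k|}|\partial^{\mathbf k}g_h|\le CR_{2h}\quad\text{for }|\mathbf k|\ge2. \tag{A.4}$$
The Lipschitz condition gives $R_{2h}\le Ch$. Hence $\|R_{2h}\|^2\le Ch^3$.

*Step 2: the mean.* We show that $\mathbb E\hat\psi_l=O(h^{2+2a})$. By independence, this expectation is computed from (2.3) by replacing $Q^j_{k_j}$ with $b^{k_j}+\eta^j_{k_j}$. Expand the product and group the terms by their $\eta$ factors.

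The terms with no $\eta$ factor form a Taylor polynomial of $g_h$ at $\hat\gamma(\mathbf x)$, evaluated at $\gamma_0(\mathbf x)$. It contains all monomials of total degree at most $m$, so its error is $O((\epsilon/h)^{m+1})=O(h^3)$. By Assumption 2(iii) and the vanishing moments of $K$,
$$\mathbb Eg_h(\mathbf X,\gamma_0(\mathbf X))=\mathbb EG(\mathbf X,0)+O(h^{2+2a}).$$
The leading term cancels $\mathbb Eg^\circ$ by (2.1).

A term that contains $\eta_2$, or at least two $\eta$ factors, is bounded by $Ch^{2a}\mathbb ER_{2h}\le Ch^{2+2a}$. This follows from Lemma A.1 and (A.4).

The remaining terms have a single factor $\eta^j_k$, with $k\ge3$. For fixed $j$ and $k$, the sum over the other indices is again a Taylor polynomial. Up to $O(h^3)$, it contributes
$$\frac1{k!}\,\mathbb E\big[\eta^j_k(X_j)\,\partial_j^kg_h(\mathbf X,\mathbf Z^j)\big], \tag{A.5}$$
where $\mathbf Z^j$ is $\gamma_0(\mathbf X)$ with its $j$th entry replaced by $\hat\gamma(X_j)$. We have $\partial_j^kg_h(\mathbf X,\mathbf Z^j)=\int G(\mathbf X,\mathbf u)\mathcal K(X_j,\mathbf u)d\mathbf u$, with
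$$\mathcal K(x,\mathbf u)=(-1)^kh^{-r-k}K^{(k)}\Big(\frac{u_j+b(x)}h\Big)\prod_{i\ne j}K\Big(\frac{u_i}h\Big).$$
This weight depends on $\mathbf X$ only through $X_j$ and vanishes for $|\mathbf u|>2h$. It integrates every quadratic polynomial to zero, since $k\ge3$. In (A.5) we may therefore replace $G$ by $\mathbb E[G\mid X_j]$ and subtract the polynomial in Assumption 2(ii), which by symmetry is available for each $j$. This bounds (A.5) by $Ch^{k+a}h^{-k}h^{2+a}=Ch^{2+2a}$.

*Step 3: the fluctuations.* For $|\mathbf k|\ge2$, apply Lemma A.2 with $F=h^{|\mathbf k|}\partial^{\mathbf k}g_h(\mathbf x,\hat\gamma(\mathbf x))$. By (A.4), $\|F_S\|^2\le Ch^4$ if $|S|=1$, and $\|F_S\|^2\le Ch^3$ for every $S$. The block average of each such term has variance $O(h^6)$.

The other terms make up $\check\psi_l$. By (A.4), the Lipschitz condition and $\mathrm{Var}(Y\mid X)\le C$,
$$\|\check\psi_l-\psi_0\|^2\le Ch^2+Ch^{-2}\|R_{2h}\|^2\le Ch. \tag{A.6}$$
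Only overlapping tuples are correlated, so the block average of $\check\psi_l-\psi_0$ has variance $O(h/n)$. Since $\mathbb E\psi_0=0$ and $h^3\le h^{2+2a}$, summing over the blocks gives
$$\sqrt n\,(\hat\Psi(\theta_0)-U_n\psi_0)=O_p(\sqrt n\,h^{2+2a}+h^{1/2})=O_p(h^{\iota/2}).$$
All bounds depend only on the constants in the assumptions. This proves (i).

*Step 4: the Jacobian.* Let $\dot g$ be a $\theta$-derivative of $g$ of order at most $p+1$. It is Lipschitz in $\mathbf z$, so $h^{|\mathbf k|}|\partial^{\mathbf k}\dot g_h|\le Ch$ for $\mathbf k\ne0$. By Lemma A.2, the corresponding block average has absolute mean $O(h)$, uniformly in $\theta$.

On a cube in $\mathbb R^p$, the supremum of a function is bounded by a constant times the sum of the $L_1$ norms of its derivatives of order at most $p$. Hence the terms with $\mathbf k\ne0$ contribute $O_p(h)$ to $\sup_\Theta|\partial_\theta\hat\Psi|$. For $\mathbf k=0$, the derivative is uniformly within $Ch$ of $\partial_\theta g(\mathbf x,\gamma_0(\mathbf x),\theta)$. The law of large numbers for U-statistics and dominated convergence now give
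$$\sup_{|\theta-\theta_0|\le t_n}|\partial_\theta\hat\Psi(\theta)-B|\to_p0\quad\text{for every }t_n\to0.$$

By (i), $\hat\Psi(\theta_0)=O_p(n^{-1/2})$. So with probability approaching one, $\theta\mapsto\theta-B^{-1}\hat\Psi(\theta)$ is a contraction of the ball of radius $n^{-1/4}$ about $\theta_0$, and a root exists there. For any consistent root, a mean value expansion yields
$$\sqrt n(\hat\theta-\theta_0)=-B^{-1}\sqrt n\,U_n\psi_0+o_p(1).$$
Since $\psi_0$ is symmetric, centered and square integrable, $\sqrt n\,U_n\psi_0\to_d\mathcal N(0,\Sigma)$ (van der Vaart, 1998, Theorem 12.3).

*Step 5: the variance estimator.* Step 4 gives $\hat B\to_pB$. Define $\chi_i$ as $\hat\chi_i$ with $\psi_0$ in place of $\check\psi_l$. By Assumption 1, $\check\psi_l$ is Lipschitz in $\theta$, with a Lipschitz constant that is bounded in $L_2$. Jensen's inequality and (A.6) give
$$n^{-1}\sum_i|\hat\chi_i-\chi_i|^2=O_p(h+|\hat\theta-\theta_0|^2).$$
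Given $W_i$, $\chi_i$ is a U-statistic in the other observations. Its mean squared distance from its conditional mean is therefore $O(1/n)$. The law of large numbers gives $\hat\Sigma\to_p\Sigma$. $\blacksquare$

### B. Proofs for the Applications

**Proof of Proposition 1.** Let $n'\asymp n$ be the training size. Suppose first that the learner uses a Poisson$(n'/2)$ number of observations, so that the data in disjoint sets are independent.

Divide $[0,1]^d$ into cubes of side $\ell=1/\lceil\beta^{-1/s}\rceil$, and put $\mu=n'\ell^d/2\asymp n\beta^{2\kappa}$. In a given cube, let $v(x)$ be the rescaling of an orthonormal basis of the polynomials of degree less than $s$ on $[0,1]^d$. Put $\hat H=\mu^{-1}\sum_iv(X_i)v(X_i)'$, summing over the cube. Use the least squares fit on the event $E=\{\lambda_{\min}(\hat H)\ge1/(2C_0)\}$, and zero otherwise. Since $\lambda_{\min}(\mathbb E\hat H)\ge1/C_0$, Bernstein's inequality applied to each entry gives $P(E^c)\le Ce^{-c\mu}$.

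Let $\pi$ be the $L_2(P_X)$ projection of $\gamma_0$ onto these polynomials in the cube. This projection is bounded in sup norm and reproduces the Taylor polynomial of $\gamma_0$. Hence $|\gamma_0-\pi|\le C\beta$. In the cube,
$$\tilde\gamma_\beta-\pi=1_E\,v'\hat H^{-1}\mu^{-1}\sum_iv(X_i)(Y_i-\pi(X_i))-1_{E^c}\,\pi.$$
The sum is a centered compound Poisson variable. By Rosenthal's inequality, the supremum of $|\tilde\gamma_\beta-\pi|$ over the cube has $L_q$ norm $O(\mu^{-1/2})$ for every $q$. This gives the bound on $\mathsf s$.

Conditioning on the covariates replaces $Y_i$ by $\gamma_0(X_i)$ in the last display. The bias is therefore $O(\beta+e^{-c\mu})=O(\beta)$. Independence across cubes and the Cauchy–Schwarz inequality give $\mathsf v(\tilde\gamma_\beta)^2\le C\ell^d/\mu\le C/n$.

For the first step, take $\beta=n^{-s/(2s+d)}$. A union bound over cubes gives sup-norm error $O_p(\beta\ell^{-d/q})$ for every $q$. This proves the bound in Assumption 3(i) for every $\rho<s/(2s+d)$.

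The feasible learner returns zero if the Poisson count exceeds $n'$, an event of probability at most $e^{-cn}$. By Hölder's inequality this changes the fit by $O(e^{-cn})$ in the seminorm $\mathsf s$, so all the bounds persist. Finally, $s>d/(2+4a)$ is equivalent both to $\kappa<1+2a$ and to $s/(2s+d)>1/(4+4a)$. $\blacksquare$

**Proof of Proposition 2.** For $|u|\le1$, (4.1) with $a>1/2$ implies (4.1) with $a=1/2$. So assume $a\le1/2$. Assumption 1 is immediate and Assumption 3 follows from Proposition 1. We verify Assumption 2.

Write $Z_i=\gamma_0(X_i)$, $\Delta=Z_1-Z_2$ and $u=u_1-u_2$, so that $G=|\Delta+u|$. Take $\delta_1=-\delta_2=\mathrm{sgn}(\Delta)$. Then $R_t\le4t\,1\{|\Delta|\le2t\}$, and part (i) follows from $f\le C_0$.

The function $\Lambda(z)=\mathbb E|z-Z_2|$ has $\Lambda''=2f$ almost everywhere, and $\mathbb E[G\mid X_1]=\Lambda(Z_1+u)$. Taylor's formula gives
$$\Lambda(Z_1+u)-\Lambda(Z_1)-u\Lambda'(Z_1)-u^2f(Z_1)=2\int_0^u(u-t)\{f(Z_1+t)-f(Z_1)\}dt.$$
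By (4.1) and Cauchy–Schwarz, $\mathbb E|f(Z_1+t)-f(Z_1)|\le C|t|^a$. This gives part (ii).

The second derivative of $u\mapsto\mathbb E|\Delta+u|$ is
$$2\int f(z+u)f(z)dz=2\int f^2-\int(f(z+u)-f(z))^2dz=2\int f^2+O(|u|^{2a}),$$
which gives part (iii). Finally, $\psi_0=g^\circ+\mathrm{sgn}(\Delta)(Y_1-Y_2)$, and Theorem 1 applies. $\blacksquare$

### C. Proof of the Lower Bound

**Proof of Theorem 2.** The notation in this proof is local. By increasing $s$ slightly, we may assume that it is not an integer. Put $\zeta=d/s$. Then $\zeta>2$ and $\zeta>1+2a$. We distinguish two cases.

- **Case A:** $a\le1/2$, so $\zeta>2+4a$. Put $\chi=2+2a+2\eta$, with $\eta\in(0,1/2)$ small, and take a large integer $M$.
- **Case B:** $a>1/2$, so $\zeta>4$. Put $\chi=2$, $M=1$ and $\eta=1/4$.

In both cases the choices can be made so that
$$2\chi<2+\zeta-\zeta/(2M). \tag{C.1}$$
Fix a multiple $N$ of 4 with $N^{s\eta}\ge2^d$. Let $J$ be the least integer for which $\epsilon=N^{-Js}$ satisfies
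$$\epsilon^{2+\zeta-\zeta/(2M)}\le1/(n\log n). \tag{C.2}$$
By (C.1), $\epsilon^\chi\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.

*Step 1: the priors.* A level-$j$ cube is a cell of the grid of side $N^{-j}$. Its middle is the concentric cube with half the side. Let $H_0$ be $C^\infty$ with values in $[0,1]$, equal to one on $[0,1]^d$ and zero outside $(-1/4,5/4)^d$. Let $U_{jk}$ be i.i.d. with a $C^\infty$ density supported in $[-1,1]$. Define
$$\Gamma_j(x)=c_0N^{-js}\sum_{k\in\mathbb Z^d}U_{jk}H_0(N^jx-k),\qquad \Gamma=\frac12+\sum_{j\ge1}\Gamma_j,\qquad \Gamma^-=\frac12+\sum_{1\le j<J}\Gamma_j.$$
Then $|\Gamma-\Gamma^-|\le C\epsilon$, and $\Gamma_j$ is constant on the middle of each level-$j$ cube.

Let $I$ range over the level-$J$ cubes of $[0,1]^d$. Each has volume $\epsilon^\zeta$. Call $I$ *flat* if, for every $1\le j<J$, it lies in the middle of a level-$j$ cube. On a flat cube, $\Gamma^-$ equals a constant $z_I$. The flat cubes have total volume $2^{-d(J-1)}\ge\epsilon^\eta$.

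Define a signed measure and a probability measure by
$$\dot\nu=2^{-2M-1}\sum_{k=-M}^M(-1)^k\binom{2M}{M+k}\delta_k,\qquad \nu=\tfrac12\delta_0+|\dot\nu|,$$
where $\delta_k$ is the point mass at $k$. Then $\int e^{iuv}\dot\nu(dv)=\frac12\sin^{2M}(u/2)$, so the moments of $\dot\nu$ of order below $2M$ vanish. For $|w|\le1$, $\nu+w\dot\nu$ is a probability measure with mass at least $1/2$ at zero.

Let $H_I$ be the rescaling to $I$ of a fixed $C^\infty$ bump with values in $[0,1]$, supported in the interior of $I$ and equal to one on its middle. Given $\Gamma$, draw independent $V_I\sim\nu+w_I\dot\nu$ and set
$$\gamma=\Gamma+c_0\epsilon\sum_IV_IH_I,\qquad X\sim\mathrm{Uniform}[0,1]^d,\qquad Y\mid X\sim\mathrm{Bernoulli}(\gamma(X)).$$

In Case A we use five priors. Their weights vanish off the flat cubes, and on flat cubes they are
$$w_I=0,\qquad w_I=\pm\epsilon^a\cos(\omega z_I),\qquad w_I=\pm\epsilon^a\sin(\omega z_I),\qquad\text{with }\omega=c_1/\epsilon.$$
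In Case B we use two priors, $w\equiv1$ and $w\equiv-1$. The constants $c_0,c_1\in(0,1]$ are small. In particular, $\Gamma$ and $\gamma$ take values in $[1/4,3/4]$.

*Step 2: the priors lie in the class.* Derivatives of $\Gamma_j$ of order $k$ are $O(N^{j(k-s)})$. The perturbation satisfies the same bounds with $j=J$. For $k=\lfloor s\rfloor<s$,
$$\sum_j\min\{N^{j(k-s)},\,|x-y|N^{j(k+1-s)}\}\le C|x-y|^{s-k}.$$
Hence the Hölder norm of $\gamma$ is bounded uniformly in $n$.

Let $\varphi(t)=\int e^{it\gamma(x)}dx$, so that $\mathbb E|\varphi(t)|^2=\iint\mathbb Ee^{it(\gamma(x)-\gamma(y))}dx\,dy$. Integrate out the $V_I$ and write the sines and cosines as exponentials. Whether or not $x$ and $y$ share a cube,
$$\mathbb E[e^{it(\gamma(x)-\gamma(y))}\mid\Gamma]=\sum_{k,k'\in\{-1,0,1\}}c_{kk'}\,e^{it(\Gamma(x)-\Gamma(y))+i\omega(k\Gamma^-(x)-k'\Gamma^-(y))}.$$
Here conditioning on $\Gamma$ means conditioning on all the $U_{jk}$. The coefficients $c_{kk'}(x,y,t)$ are nonrandom and satisfy $|c_{kk'}|\le\epsilon^{a(|k|+|k'|)}$. In Case B only $c_{00}$ occurs.

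For $x\ne y$, let $j\ge1$ be the least integer with $2N^{-j}\le|x-y|$, so that $N^{-j}\ge|x-y|/(2N)$. The variable $U$ attached to the level-$j$ cube containing $x$ has weight $c_0N^{-js}$ at $x$ and weight zero at $y$. It enters the exponent of the $(k,k')$ term with multiplier $c_0N^{-js}t$ or $c_0N^{-js}(t+k\omega)$.

The characteristic function of $U$ decays faster than any power. With $t_k=\min\{|t|,|t+k\omega|\}$, the expectation of that exponential therefore has modulus at most $C(1+t_k|x-y|^s)^{-\zeta-1}$. Its integral over $(x,y)$ is at most $C(1+t_k)^{-\zeta}$. Exchanging $x$ and $y$ gives the same bound with $k'$. Using the index zero whenever $k$ or $k'$ is zero, we obtain
$$\mathbb E|\varphi(t)|^2\le C(1+|t|)^{-\zeta}+C\epsilon^{2a}\sum_\pm(1+|t\pm\omega|)^{-\zeta}.$$
Since $\zeta>2$, $\zeta>1+2a$ and $\epsilon\omega\le1$,
$$\mathbb E\int|\varphi(t)|dt\le C,\qquad \mathbb E\int|t|^{2a}|\varphi(t)|^2dt\le C.$$

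By Fourier inversion, the first integral bounds the density of $\gamma(X)$. By Plancherel's identity and $|e^{itu}-1|\le2|tu|^a$, the second controls (4.1). For large $C_0$, Markov's inequality shows that each prior gives probability at least $0.99$ to $\mathcal P'(s,a)$. Hence there is a realization of the $U_{jk}$ under which every conditional prior gives it probability at least $0.95$. Fix this realization.

*Step 3: separation.* Let $A(\gamma)=\iint|\gamma(x)-\gamma(y)|dx\,dy$, and let $\bar A(w)$ be its prior mean. Changing one $V_I$ changes $A(\gamma)$ by $O(\epsilon^{\zeta+1})$. By the Efron–Stein inequality and (C.1),
$$\mathrm{Var}\,A(\gamma)=O(\epsilon^{\zeta+2})=o(\epsilon^{2\chi}). \tag{C.3}$$
We show that two of the priors have means at least $c\epsilon^\chi$ apart.

In Case A, use the identity $A(\gamma)=\pi^{-1}\int(1-|\varphi(t)|^2)t^{-2}dt$. The contributions of different cubes to $\varphi$ are independent. The mean contribution of $I$ is affine in $w_I$, with slope
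$$\phi_I(t)=\frac12\int_Ie^{it\Gamma(x)}\sin^{2M}\!\big(c_0\epsilon tH_I(x)/2\big)dx.$$
The mean squared modulus of that contribution is also affine in $w_I$. Therefore
$$2\bar A(0)-\bar A(w)-\bar A(-w)=\frac2\pi\int\Big(\Big|\sum_Iw_I\phi_I\Big|^2-\sum_Iw_I^2|\phi_I|^2\Big)\frac{dt}{t^2}. \tag{C.4}$$
Since $|\phi_I(t)|\le\epsilon^\zeta\min\{1,\epsilon|t|\}$, the subtracted sum contributes $O(\epsilon^{2a+\zeta+1})=o(\epsilon^\chi)$.

Now let $|t-\omega|\le1/2$. On a flat cube,
$$|t\Gamma-\omega z_I|\le|t-\omega|\,\Gamma+\omega|\Gamma-\Gamma^-|\le1$$
if $c_1$ is small. The factor $\sin^{2M}$ is nonnegative, and for large $n$ it is bounded away from zero on the middle of $I$. Hence
$$\mathrm{Re}\sum_{I\text{ flat}}e^{-i\omega z_I}\phi_I(t)\ge c\epsilon^\eta.$$
For at least one of the cosine and sine weights, (C.4) is therefore at least $c\epsilon^{2a+2\eta}\omega^{-2}\ge c\epsilon^\chi$. This proves the claim in Case A.

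In Case B, $w\equiv1$ gives $\gamma=\Gamma$. Under $w\equiv-1$, $V_I$ equals $0,1,-1$ with probabilities $1/2,1/4,1/4$. By Jensen's inequality, $\mathbb E|\gamma(x)-\gamma(y)|\ge|\Gamma(x)-\Gamma(y)|$ for every pair.

If $x$ and $y$ lie in the middles of distinct cubes, symmetry of the $V_I$ gives $\mathbb E|\gamma(x)-\gamma(y)|\ge c_0\epsilon/2$. Such a pair gains at least $c_0\epsilon/4$ whenever $|\Gamma(x)-\Gamma(y)|\le c_0\epsilon/4$. Split $[0,1]$ into intervals of length at most $c_0\epsilon/4$, and apply Cauchy–Schwarz to the volumes of their preimages under $\Gamma$ within the middles. The pairs that gain have measure at least $c\epsilon-\epsilon^\zeta$. Thus $\bar A(-1)-\bar A(1)\ge c\epsilon^2$ for large $n$.

*Step 4: indistinguishability.* Give the statistician a Poisson$(2n)$ number of observations. This number is at least $n$ with probability approaching one. Under each prior, the data in different cubes are independent.

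In cube $I$, let $L_v$ be the likelihood ratio of $V_I=v$ against $V_I=0$. Under $V_I=0$,
$$\mathbb E[L_vL_{v'}]=e^{vv'\lambda_I},\qquad \lambda_I=2nc_0^2\epsilon^2\int_I\frac{H_I^2}{\Gamma(1-\Gamma)}\,dx\le Cn\epsilon^{2+\zeta}\le\frac{C\epsilon^{\zeta/(2M)}}{\log n},$$
by (C.2). Every mixture likelihood ratio is at least $1/2$, because of the mass at zero. The chi-square divergence between two mixtures in this cube is thus at most
$$8\iint e^{vv'\lambda_I}\dot\nu(dv)\dot\nu(dv')=8\sum_{k\ge2M}\frac{\lambda_I^k}{k!}\Big(\int v^k\,\dot\nu(dv)\Big)^2\le\frac{C\epsilon^\zeta}{\log n}.$$
There are $\epsilon^{-\zeta}$ cubes. So the total variation distance between the laws of the data under any two priors tends to zero.

*Step 5: conclusion.* Take the two priors from Step 3. Any estimator $\hat A$ defines a test between them, by choosing the nearer prior mean. By Step 4, this test errs with probability at least $1/2-o(1)$ under one of the priors. By (C.3) and Step 2, there is then $P\in\mathcal P'(s,a)$ with
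$$P(|\hat A-A_0(P)|\ge c\epsilon^\chi)\ge0.45-o(1).$$
This proves the result for $A_0$.

An estimator $\hat\vartheta$ of $\theta_{IOp}$ or $\theta_{AUC}$ may be taken to lie in $[0,1]$. It yields the estimator $2\bar Y\hat\vartheta$ or $4\bar Y(1-\bar Y)(\hat\vartheta-1/2)$ of $A_0$. The error of the latter estimators is at most $2|\hat\vartheta-\vartheta|+O_p(n^{-1/2})$, uniformly over the class. The result follows for these parameters after decreasing $c$. $\blacksquare$

## References

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Transactions of the American Mathematical Society* 137.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

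Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V. and C. Shi (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Escanciano, J. C. and J. R. Terschuur (2022). Debiased machine learning U-statistics. arXiv:2206.05235. Numbering refers to the revised version with this title.

Escanciano, J. C. and J. R. Terschuur (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Feng, K., H. Hong, J. Li and W. Wei (2026). Optimal allocation and volume under surface. arXiv:2609.38875.

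Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738. Springer.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

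Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1.

Williamson, B. D., P. B. Gilbert, N. R. Simon and M. Carone (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* 118.
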